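# The Critical Restricted Isometry Condition for Low-rank Matrix Recovery with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior information about the column and row spaces of a rank-$r$ matrix weakens the restricted isometry property (RIP) needed to recover it. We determine how far this weakening can go. The principal angles enter through a single number,
$$\rho^2=\sum_{i=1}^r\frac{1}{1+\cot^2\theta_u(i)+\cot^2\theta_v(i)}.$$
Let the prior subspaces have dimension $r$, and let $\kappa$ be the ratio of the upper and lower RIP bounds of order $k$. If $\kappa\rho^2<4(k-7r)$, a sequence of multi-weight nuclear norm programs recovers the matrix stably, at a linear rate, without knowing the angles. A variant applies the measurement operator and its adjoint a number of times that is independent of the dimension $n$. If $\kappa\rho^2>4(k+r)$, every stable decoder needs $\Omega(n)$ such applications, even with unlimited computation, on operators that $O(n)$ applications would reveal completely. This lower bound uses no complexity assumption.

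## I. Introduction

Channel estimation, seismic interpolation and collaborative filtering all require a nearly low-rank matrix $X\in\mathbb R^{n\times n}$ to be estimated from data $y\in\mathbb R^p$ with
$$\|y-\mathcal A(X)\|_2\le e,\tag{1}$$
where $\mathcal A$ is linear. Nuclear norm minimization does this when $\mathcal A$ satisfies an RIP [2]. Often an earlier estimate also supplies subspaces $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of dimension $r'\ge r$ that approximate the column and row spaces of $X$. They can be exploited through the program
$$\min_Z\ \|Q_LZQ_R\|_*\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|_2\le e,\tag{2}$$
in which the weights $0\preceq Q_L,Q_R\preceq I$ are small along trusted directions.

Fazael Ardakani, Daei and Haddadi [1] give each principal direction its own weight, and tune the weights to weaken a sufficient RIP condition. Behind their work lies a question that tuning cannot answer: given the principal angles, what is the weakest RIP condition that an efficient decoder of any kind can use?

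Some notion of efficiency is essential, since exhaustive search works under every nontrivial RIP of order $2r$. We count applications of $\mathcal A$ and $\mathcal A^*$. This is how gradient, thresholding, Krylov and message passing methods access the operator.

### A. Contributions

1. We give a rule that computes the weights in (2) from the previous estimate. Iterating it recovers $X$ whenever $(\kappa+3)\rho^2<4(k-3r-3r')$ (Theorem 2). Under the same condition, a dimension-free number of operator applications suffices (Theorem 3).
2. For every rank and every list of angles, we prove that $\Omega(n)$ applications are necessary once $\kappa\rho^2>4(k+r)$ (Theorem 4).

The critical RIP order is therefore $\kappa\rho^2/4$, up to an additive term $O(r')$. For the most accurate prior tabulated in [1], the admissible isometry constant rises from $0.68$ to $0.992$, and $0.995$ is out of reach.

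### B. Related Works and Key Differences

Subspace weights were introduced in [3]. RIP guarantees were proved for a single weight in [4], for multiple weights in [1], and for a greedy method in [6]. Weights for Gaussian measurements are optimized in [5]. These works analyze particular decoders and give no computational converse.

Without a prior, Cai and Zhang [7] found the sharp condition for nuclear norm minimization. For $k\ge4r/3$ it reads $\kappa<(\sqrt k+\sqrt{k-r})^2/r$. Zhang [8] recently extended it to the matrix LASSO. Our Lemma 3 uses the polytope decomposition of [7].

Reweighting of the nuclear norm is studied in [10], and zero weights on a known support appear in [12]. Axiotis and Sviridenko [9] use adaptive weights to obtain a rank linear in $\kappa$, without a prior. The scale of our left weight comes from ridge leverage scores [11]. The new step is Lemma 1, which bounds the weighted norm of $X$ by exactly $\rho$ times the current error.

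For the converse, we borrow Gaussian conditioning and truncated likelihood ratios from Simchowitz, El Alaoui and Recht [13], whose bounds for eigenvectors are logarithmic in the dimension. Linear bounds are known for regression with a condition number that grows with the dimension [14]. Here $\kappa$ is constant, and we reach a linear bound by comparing two independent copies of the hidden vector. Hiding a signal in a low-variance direction of the design is used for conditional hardness of sparse regression in [15], [16].

### C. Outline and Notations

Section II recalls the guarantee for fixed weights. Section III presents the adaptive weights, and Section IV the matching lower bound. Section V compares the conditions numerically. Proofs are in the appendices.

The singular values $\sigma_i(Z)$ are in non-increasing order. We write $Z_j$ for a rank-$j$ truncated SVD of $Z$, and $Z_{j^+}=Z-Z_j$. The orthogonal projections onto $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$ are $P_u$ and $P_v$, and $P^\perp=I-P$.

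## II. Fixed-Weight Nuclear Norm Minimization

**Definition 1.** Let $k\le n$ and $0<\alpha\le\beta$. The operator $\mathcal A$ satisfies $\mathrm{RIP}(k,\alpha,\beta)$ if
$$\alpha\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le\beta\|Z\|_F^2\quad\text{whenever }\operatorname{rank}Z\le k.$$
We put $\kappa=\beta/\alpha$. The constant $\delta_k$ of [1] corresponds to $\kappa=(1+\delta_k)^2/(1-\delta_k)^2$.

**Definition 2.** Fix non-increasing vectors $\theta_u,\theta_v\in(0,\pi/2]^r$. A matrix belongs to $\mathcal M$ if its column and row spaces lie in $r$-dimensional subspaces $\mathcal U,\mathcal V$ whose non-increasing principal angles with $\widetilde{\mathcal U},\widetilde{\mathcal V}$ are entrywise at most $\theta_u,\theta_v$. We set
$$\omega_i=\frac1{1+\cot^2\theta_u(i)+\cot^2\theta_v(i)},\qquad\rho^2=\sum_{i=1}^r\omega_i\le r.$$

**Theorem 1** ([1]). Suppose that $X_r$ has principal angles $\theta_u,\theta_v$, and give the corresponding prior directions weights $\lambda_i,\gamma_i$. Program (2) is stable and robust under an RIP of order $32r$ with $\kappa<15/(\alpha_3^2+\alpha_4^2)$. Here $\alpha_4$ is an explicit function of the weights and angles, and
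$$\alpha_3=\max_i g(\lambda_i,\theta_u(i))+\max_i g(\gamma_i,\theta_v(i)),\qquad g(\lambda,\theta)^2=\frac{\lambda^4\cos^2\theta+\sin^2\theta}{\lambda^2\cos^2\theta+\sin^2\theta}.$$

**Remark 1.** The minimum of $g^2$ over $\lambda$ is $2\sin\theta/(1+\sin\theta)$. Hence Theorem 1 never allows $\kappa>15/\sin\theta_{\max}$, where $\theta_{\max}$ is the largest of the $2r$ angles.

## III. Adaptive Non-Uniform Weighting

Given an estimate $Z$, put $Y=P_u^\perp Z$ and $\tau=\|Y_{r^+}\|_F/\sqrt r$. Define
$$\begin{aligned}Q_L(Z)&=\tau\,(\tau^2I+YY^T)^{-1/2}P_u^\perp,\\ Q_R(Z)&=\text{the orthogonal projection onto }(\widetilde{\mathcal V}+Z^T\widetilde{\mathcal U})^\perp.\end{aligned}\tag{3}$$
Thus $Q_L$ has weight $0$ on $\widetilde{\mathcal U}$, weight $\tau/\sqrt{\tau^2+\sigma_i(Y)^2}$ on the left singular vector of each nonzero $\sigma_i(Y)$, and weight $1$ elsewhere. This description also defines $Q_L$ when $\tau=0$.

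Start from $Z^{(0)}=0$. Let $Z^{(t+1)}$ be any solution of (2) with weights $Q_L(Z^{(t)})$ and $Q_R(Z^{(t)})$.

**Theorem 2.** Suppose that $X_r\in\mathcal M$, that (1) holds, and that $\mathcal A$ satisfies $\mathrm{RIP}(k,\alpha,\beta)$ with $k>3r+3r'$ and
$$\chi:=\frac\rho2\sqrt{\frac{\kappa+3}{k-3r-3r'}}<1.\tag{4}$$
Then, for every $t$,
$$\|Z^{(t)}-X\|_F\le\chi^t\|X\|_F+\frac{\chi}{1-\chi}\Big(\|X_{r^+}\|_F+\frac2\rho\|X_{r^+}\|_*\Big)+\frac{2\sqrt\beta}{\alpha(1-\chi)}\,e.$$

*Proof.* See Appendix B.

**Remark 2.** Each step is a semidefinite program. The procedure uses neither the angles, nor the principal vectors, nor the RIP constants.

**Remark 3.** Let $S=\sum_i\min\{\sin^2\theta_u(i),\sin^2\theta_v(i)\}$. Then $S/2\le\rho^2\le S$. So an accurate prior on one side suffices, and a completely wrong direction contributes at most $1$ to $\rho^2$. When all angles equal a small $\theta$, condition (4) allows $\kappa$ of order $\theta^{-2}$, compared with at most $\theta^{-1}$ in Theorem 1.

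## IV. The Limit for Matrix-Free Decoders

A *matrix-free decoder* receives $y$, $e$, the prior subspaces and all numerical parameters. It accesses $\mathcal A$ only through *calls*. A call returns $\mathcal A(Z)$ or $\mathcal A^*(u)$ exactly, for any matrix $Z$ or vector $u$. The decoder may be adaptive and randomized, and it may compute without limit between calls.

**Theorem 3.** Under the hypotheses of Theorem 2, suppose that $X\in\mathcal M$ and that a bound $D_0\ge\|X\|_F$ is given. For every $t$, a deterministic matrix-free decoder making $2t\lceil512\,r\kappa^2/(1-\chi)^2\rceil$ calls returns $\widehat X$ with
$$\|\widehat X-X\|_F\le\Big(\frac{1+\chi}2\Big)^tD_0+\frac{4\sqrt\beta}{\alpha(1-\chi)}\,e.$$

*Proof.* See Appendix B.

**Theorem 4.** Fix $r\le r'$, $k$, $\theta_u$, $\theta_v$ and
$$\kappa>\frac{4(k+r)}{\rho^2}.$$
There are positive constants $c_0,C_0,\varepsilon_0,n_0,\Delta$, depending only on these parameters, with the following property. For all $n\ge n_0$, all prior subspaces and all $0<\varepsilon\le\varepsilon_0$, there is a random instance $(\mathcal A,X,y)$ with
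$$p\le C_0n,\qquad X\in\mathcal M,\qquad\|X\|_F=1,\qquad\|X-P_uXP_v\|_F=\Delta.$$
For every matrix-free decoder making at most $c_0n/\log(1/\varepsilon)$ calls, the following hold together with probability at least $0.9$:

1. $\mathcal A$ satisfies $\mathrm{RIP}(k,1/\kappa,1)$;
2. $\|y-\mathcal A(X)\|_2\le3\varepsilon\Delta$;
3. $\|\widehat X-X\|_F\ge0.99\,\Delta$.

*Proof.* See Appendix C.

Thus the decoder misses almost all of $X$ outside the prior subspaces, although the noise is small. Since $p$ adjoint calls reveal $\mathcal A$, the order $n$ cannot be improved for these instances.

Call $\kappa$ *tractable* if there is a constant $C$ such that, for each fixed $e>0$, some decoder making $o(n)$ calls attains $\|\widehat X-X\|_F\le Ce$ with probability at least $1/2$. This is required for every $\mathrm{RIP}(k,1/\kappa,1)$ operator, every $X\in\mathcal M$ with $\|X\|_F\le1$, and every $y$ satisfying (1).

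**Corollary 1.** Every $\kappa<4(k-3r-3r')/\rho^2-3$ is tractable, with $O(1+\log_+(1/e))$ calls. No $\kappa>4(k+r)/\rho^2$ is tractable. In particular, for $r'=r$ and $k\ge8r$, the supremum $\kappa_c$ of the tractable values satisfies
$$\frac{4(k-7r)}{\rho^2}\le\kappa_c\le\frac{4(k+r)}{\rho^2}.$$

*Proof.* Apply Theorem 3 for the first claim, and Theorem 4 with $\varepsilon<0.33/C$ for the second. The last claim uses $\rho^2\le r$. ∎

A polynomial-time algorithm may read all of $\mathcal A$, and Theorem 4 does not cover it. The next statement gives evidence, in the low-degree framework of [17], that the same instances remain hard in that case.

**Proposition 1.** In Theorem 4 the vector $y$ can be taken deterministic. There are also a random operator $\mathcal A_0$ and a constant $c_1>0$, both independent of $\varepsilon$, such that as $n\to\infty$:

1. with probability $1-o(1)$, every $Z$ of rank at most $r$ has $\|y-\mathcal A_0(Z)\|_2\ge c_1$;
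2. uniformly over polynomials $f$ of degree at most $c_1n$ in the entries of the operator,
$$|\mathbb Ef(\mathcal A)-\mathbb Ef(\mathcal A_0)|\le o(1)\sqrt{\operatorname{Var}f(\mathcal A_0)}.$$

*Proof.* See Appendix E.

For small $\varepsilon$, a stable decoder would distinguish $\mathcal A$ from $\mathcal A_0$ through the residual of $\widehat X_r$.

## V. Numerical Comparison

Table I evaluates the two bounds of Corollary 1 for the four priors in Table I of [1], where $r=3$, $r'=7$ and $k=96$. The last three columns are rounded values of $\delta_{32r}$ in the convention of [1]. The last column concerns large $n$.

**Table I.** Admissible and unattainable isometry constants.

| $\theta_u$ (degrees) | $\theta_v$ (degrees) | $\rho^2$ | Reported in [1] | Theorem 2 | Theorem 4 |
|---|---|---|---|---|---|
| 3.10, 2.98, 2.26 | 3.40, 2.87, 1.91 | 0.00355 | 0.68 | 0.9927 | 0.9940 |
| 27.56, 24.54, 23.10 | 34.03, 20.95, 20.06 | 0.296 | 0.39 | 0.935 | 0.947 |
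| 27.07, 21.39, 2.10 | 24.68, 18.17, 3.49 | 0.165 | 0.40 | 0.951 | 0.960 |
| 68.75, 58.63, 50.31 | 72.14, 66.41, 54.36 | 1.89 | 0.32 | 0.842 | 0.871 |

## VI. Conclusion

A subspace prior replaces the rank $r$ by $\rho^2$ in the critical RIP condition $\kappa\approx4k/r$. Multi-weight nuclear norm minimization with updated weights attains this condition, and no decoder improves on it with $o(n)$ operator applications, apart from an additive $O(r')$ in the order $k$. We have not determined that additive term. The converse also needs nonzero noise, and it does not prove hardness for all polynomial-time algorithms.

## Appendix A: Necessary Lemmas

**Lemma 1.** For every $Z$, the weights (3) satisfy
$$\operatorname{tr}(I-Q_L)+\operatorname{tr}(I-Q_R)\le2r+3r'.$$
Moreover, every $X\in\mathcal M$ satisfies
$$\|Q_LXQ_R\|_*\le\rho\,\|X-Z\|_F.$$

*Proof.* The kernel of $Q_R$ has dimension at most $2r'$. For $\tau>0$,
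$$\operatorname{tr}(I-Q_L)\le r'+r+\sum_{i>r}\sigma_i(Y)^2/\tau^2=r'+2r.$$
For $\tau=0$ this trace is at most $r'+r$. This proves the first claim.

We next show that
$$\|Q_LX\|_F\le\|P_u^\perp(X-Z)\|_F,\qquad\|P_uXQ_R\|_F\le\|P_u(X-Z)\|_F.\tag{5}$$
The second inequality follows from $P_uZQ_R=0$. If $\tau=0$, the first follows from $Q_LZ=0$. Otherwise, let $E=P_u^\perp(X-Z)$ and let $\Pi$ project onto $\mathcal V$. Since $P_u^\perp X=(E+Y)\Pi$,
$$Q_LX=(\tau^2I+YY^T)^{-1/2}\begin{bmatrix}\tau I&Y\end{bmatrix}\begin{bmatrix}E\Pi\\ \tau\Pi\end{bmatrix}.$$
The product of the first two factors has orthonormal rows, so $\|Q_LX\|_F^2\le\|E\Pi\|_F^2+r\tau^2$. By the Eckart–Young theorem, $r\tau^2\le\|Y\Pi^\perp\|_F^2=\|E\Pi^\perp\|_F^2$. This proves (5).

Put $s_i=\sigma_i(Q_LXQ_R)$. Let $U,V$ be orthonormal bases of principal vectors of $\mathcal U,\mathcal V$, and write $Q_LX=MV^T$ and $XQ_R=UM'$. Let $S_u,S_v$ be diagonal with entries $\sin\theta_u(i),\sin\theta_v(i)$.

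The columns of $P_v^\perp V$ are orthogonal with lengths at most $\sin\theta_v(i)$, and $Q_R=P_v^\perp Q_R$. Hence $s_i\le\sigma_i(MS_v)$. Likewise $s_i\le\sigma_i(S_uM')$.

For $A\succeq0$ with non-increasing eigenvalues $\lambda_i(A)$, and non-decreasing $d_i$, Schur's majorization theorem gives $\sum_id_iA_{ii}\ge\sum_id_i\lambda_i(A)$. Applying this to the two Gram matrices yields
$$\|Q_LX\|_F^2=\sum_i\frac{\|(MS_v)_{:,i}\|_2^2}{\sin^2\theta_v(i)}\ge\sum_i\big(1+\cot^2\theta_v(i)\big)s_i^2,$$
$$\|P_uXQ_R\|_F^2\ge\sum_i\cot^2\theta_u(i)\,\|(S_uM')_{i,:}\|_2^2\ge\sum_i\cot^2\theta_u(i)\,s_i^2.$$
Adding these and using (5) gives $\sum_is_i^2/\omega_i\le\|X-Z\|_F^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** Let $0\preceq W_1,W_2\preceq I$, and let $j\ge\operatorname{tr}(I-W_1)+\operatorname{tr}(I-W_2)$ be an integer with $j<n$. Then $\|Z_{j^+}\|_*\le\|W_1ZW_2\|_*$ for every $Z$.

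*Proof.* Put $\mu=\sigma_{j+1}(Z)$ and $\phi(M)=\sum_i\min\{\sigma_i(M),\mu\}$. Let $\bar M$ be $M$ with its singular values capped at $\mu$. Then $\bar M=MD$ for a contraction $D$. For $0\preceq W\preceq I$, it follows that $\sigma_i(W\bar M)\le\min\{\sigma_i(WM),\mu\}$. Therefore
$$\phi(WM)\ge\|W\bar M\|_*\ge\phi(M)-\mu\operatorname{tr}(I-W).$$
The same holds for multiplication on the right. Consequently
$$\|W_1ZW_2\|_*\ge\phi(W_1ZW_2)\ge\phi(Z)-j\mu=\|Z_{j^+}\|_*.\qquad∎$$

**Lemma 3.** If $\mathcal A$ satisfies $\mathrm{RIP}(k,\alpha,\beta)$ and $j<k$, then every $H$ satisfies
$$\|H\|_F\le\frac12\sqrt{\frac{\kappa+3}{k-j}}\,\|H_{j^+}\|_*+\frac{\sqrt\beta}\alpha\|\mathcal A(H)\|_2.$$

*Proof.* Put $\mu_i=\|H_{i^+}\|_*/(k-i)$. Let $l\ge j$ be the first index with $\sigma_{l+1}(H)\le\mu_l$. The index $k-1$ qualifies, so $l<k$. For $j\le i<l$, the inequality $\sigma_{i+1}(H)>\mu_i$ gives $\mu_{i+1}<\mu_i$. Hence
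$$M:=(k-l)\mu_l^2\le\|H_{j^+}\|_*^2/(k-j).$$

The vector $(\sigma_i(H))_{i>l}$ has entries in $[0,\mu_l]$ and sum $(k-l)\mu_l$. It is therefore an average of vectors having $k-l$ entries equal to $\mu_l$ and all others zero. Using the singular vectors of $H$, we obtain a random matrix $Y$ orthogonal to $H_l$ with
$$\mathbb EY=H_{l^+},\qquad\operatorname{rank}Y\le k-l,\qquad\|Y\|_F^2=M.$$
The RIP gives
$$\begin{aligned}\alpha(4\|H_l\|_F^2+M)-\beta M&\le\mathbb E\big[\|\mathcal A(2H_l+Y)\|_2^2-\|\mathcal A(Y)\|_2^2\big]\\&=4\langle\mathcal A(H_l),\mathcal A(H)\rangle\le4\sqrt\beta\,\|H\|_F\|\mathcal A(H)\|_2.\end{aligned}$$
By Jensen's inequality, $\|H\|_F^2\le\|H_l\|_F^2+M$. Thus
$$\|H\|_F^2\le\frac{\kappa+3}4M+\frac{\sqrt\beta}\alpha\|H\|_F\|\mathcal A(H)\|_2,$$
which implies the claim. ∎

## Appendix B: Proof of Theorems 2 and 3

**Theorem 2.** The minimum in (2) is attained, because its feasible sublevel sets are compact modulo the common kernel of $\mathcal A$ and $Z\mapsto Q_LZQ_R$.

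Let $H=Z^{(t+1)}-X$ and $j=3r+3r'$. Since $X$ is feasible, Lemma 1 gives
$$\|Q_LZ^{(t+1)}Q_R\|_*\le\|Q_LXQ_R\|_*\le\rho\|X_r-Z^{(t)}\|_F+\|X_{r^+}\|_*.$$
By Lemma 2, $Z^{(t+1)}$ lies within this nuclear distance of a matrix of rank at most $2r+3r'$. Subtracting $X=X_r+X_{r^+}$, we find
$$\|H_{j^+}\|_*\le\rho\|X-Z^{(t)}\|_F+\rho\|X_{r^+}\|_F+2\|X_{r^+}\|_*.$$
Also $\|\mathcal A(H)\|_2\le2e$. Lemma 3 now gives
$$\|Z^{(t+1)}-X\|_F\le\chi\|Z^{(t)}-X\|_F+\chi\Big(\|X_{r^+}\|_F+\frac2\rho\|X_{r^+}\|_*\Big)+\frac{2\sqrt\beta}\alpha e.$$
Iterating proves the theorem. ∎

**Theorem 3.** Suppose that we have $Z$ and $D$ with $\|Z-X\|_F\le D$. Initially $Z=0$ and $D=D_0$. Consider the compact convex set
$$\mathcal K=\big\{W:\ \|Q_L(Z)WQ_R(Z)\|_*\le\rho D,\ \ \|W-Z_r\|_*\le2\sqrt{2r}\,D\big\}.$$
It contains $X$, by Lemma 1 and the bound $\|X-Z_r\|_F\le2D$. Since $\|\mathcal A(W)\|_2\le\sqrt\beta\|W\|_*$ for all $W$, the squared diameter of $\mathcal A(\mathcal K)$ is at most $32r\beta D^2$.

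Run $s=\lceil512r\kappa^2/(1-\chi)^2\rceil$ Frank–Wolfe steps for $\|\mathcal A(W)-y\|_2^2$ on $\mathcal K$. Each step uses two calls and one linear optimization over $\mathcal K$, which needs no call. After $s$ steps, the objective exceeds its minimum by at most $4\operatorname{diam}(\mathcal A(\mathcal K))^2/(s+2)$ [18, Theorem 1]. The resulting $W\in\mathcal K$ therefore satisfies
$$\|\mathcal A(W-X)\|_2\le2e+D\sqrt{128r\beta/s}.$$
Lemmas 2 and 3, used as above, give
$$\|W-X\|_F\le\frac{1+\chi}2D+\frac{2\sqrt\beta}\alpha e.$$
Replace $Z$ by $W$ and $D$ by this bound, and repeat $t$ times. ∎

## Appendix C: Proof of Theorem 4

### A. Constructing the Instance

After rotations, we may assume $\widetilde{\mathcal U}=\widetilde{\mathcal V}=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{r'})$, with projection $P$. Let $d=\lfloor(n-r')/r\rfloor$. Fix isometries $\iota_1,\dots,\iota_r:\mathbb R^d\to\widetilde{\mathcal U}^\perp$ with orthogonal ranges. Draw $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$, put $\xi_i=\iota_i\xi$, and define
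$$X=\sum_{i=1}^r\omega_i\big(\cot\theta_u(i)\,\mathbf e_i+\xi_i\big)\big(\cot\theta_v(i)\,\mathbf e_i+\xi_i\big)^T.$$
This matrix has exactly the prescribed principal angles. We normalize it at the end.

Let $\mathcal N=\{P^\perp ZP^\perp:Z\in\mathbb R^{n\times n}\}$. Put
$$w=\rho^{-2}\sum_i\omega_i^2\in[\rho^2/r,\,1],\qquad\bar w=1-w,\qquad q=q(\xi)=\frac1{\rho\sqrt w}\sum_i\omega_i\xi_i\xi_i^T\in\mathcal N.$$
Then
$$\langle q(\xi),q(\xi')\rangle=\langle\xi,\xi'\rangle^2,\qquad\operatorname{tr}q=\rho/\sqrt w.$$
The two off-diagonal blocks of $X$ are linear in $\xi$, with total squared norm $\sum_i(\omega_i-\omega_i^2)\|\xi\|_2^2=\rho^2\bar w\|\xi\|_2^2$. Hence
$$X=X^\circ+\rho\sqrt{\bar w}\,\Phi(\xi)+\rho\sqrt w\,q(\xi).\tag{6}$$
Here $X^\circ=PXP$ does not depend on $\xi$, and $\Phi$ is a fixed linear isometry from $\mathbb R^d$ into the off-diagonal blocks. If $\bar w=0$, choose any such isometry.

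Every matrix has a unique orthogonal decomposition $Z=Z^\circ+\Phi(x)+N$, with $x\in\mathbb R^d$, $N\in\mathcal N$, and $Z^\circ$ orthogonal to $\mathcal N$ and to the range of $\Phi$. The component $Z^\circ$ ranges over a space of dimension at most $2r'n$.

Fix $0<\zeta\le1/10$ so small that
$$2+13\zeta\le\kappa\Big(\frac{\rho^2}{2(k+r)}-13\zeta\Big).\tag{7}$$
Let $\varepsilon_0=\zeta$ and $m=\lceil25(k+r)n/\zeta^2\rceil$. Fix an isometry $J:\mathbb R^d\to\mathbb R^m$. Let $G:\mathcal N\to\mathbb R^m$ be standard Gaussian and independent of $\xi$. Treating elements of $\mathcal N$ as vectors, set
$$b=\sqrt{\bar wm}\,J\xi,\qquad B=\sqrt{1-\varepsilon^2}\,bq^T+G\big(I-(1-\varepsilon)qq^T\big).\tag{8}$$
Finally, define
$$\mathcal A(Z)=\Big(\sqrt w\,Z^\circ,\ \frac{\operatorname{tr}N}{\sqrt k},\ \frac{BN}{\sqrt m}-\sqrt w\,Jx\Big),\qquad y=\Big(\sqrt w\,X^\circ,\ \frac{\rho^2}{\sqrt k},\ 0\Big).$$
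The vector $y$ is deterministic, and $p\le2r'n+1+m=O(n)$.

### B. The Noise and the Isometry Constants

We use Gordon's theorem [19] in the following form. If $G$ is standard Gaussian with $m$ rows, and $S$ is a set of unit vectors of Gaussian width $\mathsf w$, then
$$\sup_{z\in S}\big|\|Gz\|_2-\sqrt m\big|\le\mathsf w+1+u$$
with probability at least $1-2\exp(-u^2/2)$.

Unit matrices of rank at most $k+r$ have width at most $2\sqrt{(k+r)n}$. Apply the theorem to $G$ and to $J^TG$, with $u=\sqrt n$. With probability at least $1-4\exp(-n/2)$, every $M\in\mathcal N$ of rank at most $k+r$ satisfies
$$\big|\|GM\|_2/\sqrt m-\|M\|_F\big|\le\zeta\|M\|_F,\qquad\|J^TGM\|_2\le\zeta\sqrt m\,\|M\|_F.$$
We work on this event. For all such $M$ and all $v\in\mathbb R^d$,
$$\Big|\,\|GM/\sqrt m-Jv\|_2^2-\|M\|_F^2-\|v\|_2^2\Big|\le4\zeta\big(\|M\|_F^2+\|v\|_2^2\big).\tag{9}$$
Also $\|Bq-b\|_2\le\varepsilon\|Gq\|_2+\varepsilon^2\|b\|_2\le3\varepsilon\sqrt m$. By (6),
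$$\|y-\mathcal A(X)\|_2=\rho\sqrt{w/m}\,\|Bq-b\|_2\le3\varepsilon\rho.\tag{10}$$

Now let $\operatorname{rank}Z\le k$. Put
$$\nu=\langle N,q\rangle,\qquad M=N-\nu q,\qquad v=\sqrt w\,x-\sqrt{\bar w}\,\nu\xi.$$
The third component of $\mathcal A(Z)$ equals $GM/\sqrt m-Jv+\nu(Bq-b)/\sqrt m$. Its last term has norm at most $3\zeta\|Z\|_F$. Since $\|M\|_F^2+\|v\|_2^2\le\|Z\|_F^2$, (9) gives
$$\big|\|\mathcal A(Z)\|_2^2-F(Z)\big|\le13\zeta\|Z\|_F^2,\tag{11}$$
where
$$F(Z)=w\|Z^\circ\|_F^2+\frac{(\operatorname{tr}N)^2}k+\|M\|_F^2+\|v\|_2^2.$$

Write $x=s\xi+x^\perp$ with $x^\perp\perp\xi$, and rotate $(s,\nu)$ to
$$\lambda=\sqrt{\bar w}\,s+\sqrt w\,\nu,\qquad\mu=\sqrt w\,s-\sqrt{\bar w}\,\nu.$$
With $f^2=\|Z^\circ\|_F^2+\|x^\perp\|_2^2$ and $g^2=\|M\|_F^2+\mu^2$, we have
$$\|Z\|_F^2=f^2+g^2+\lambda^2,\qquad F(Z)=wf^2+g^2+(\operatorname{tr}N)^2/k.$$
Since $\operatorname{rank}N\le k$, this gives $F(Z)\le2\|Z\|_F^2$.

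For the lower bound, note that $N-\sqrt w\lambda q=M-\sqrt{\bar w}\mu q$. This matrix has rank at most $k+r$ and Frobenius norm at most $g$. Taking traces gives $\rho|\lambda|\le|\operatorname{tr}N|+\sqrt{k+r}\,g$, and hence
$$\rho^2\lambda^2\le(2k+r)\big(g^2+(\operatorname{tr}N)^2/k\big).$$
Using $\rho^2\le r$ and $w\ge\rho^2/r$, we conclude that
$$\frac{\rho^2}{2(k+r)}\|Z\|_F^2\le F(Z)\le2\|Z\|_F^2.\tag{12}$$
By (7), (11) and (12), the operator $\mathcal A/\sqrt{2+13\zeta}$ satisfies $\mathrm{RIP}(k,1/\kappa,1)$.

### C. The Recovery Error

**Lemma 4.** For every $K\ge1$ there are $c_2>0$ and $d_0$ with the following property. Let $d\ge d_0$, $d\le m\le Kd$ and $0<\varepsilon\le1/2$. Suppose that an algorithm computes $T\le c_2d/\log(1/\varepsilon)$ adaptive products with the matrix $B$ in (8) or its transpose. It then outputs unit vectors $\hat x\in\mathbb R^d$ and $\hat q\in\mathcal N$. With probability at least $0.95$,
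$$|\langle\hat x,\xi\rangle|\le0.1\quad\text{and}\quad|\langle\hat q,q(\xi)\rangle|\le0.1.$$

*Proof.* See Appendix D.

In our instance $m/d$ is bounded. Each call can be simulated by one product with $B$ or $B^T$, because all other parts of $\mathcal A$ and $y$ are deterministic. Apply Lemma 4 to the directions of the $x$- and $N$-components of $\widehat X$, choosing a direction arbitrarily if a component vanishes. By (6), with probability at least $0.95$,
$$\|\widehat X-X\|_F^2\ge0.99\,\rho^2\bar w+0.99\,\rho^2w=0.99\,\rho^2.$$

Finally, divide $\mathcal A$ and $y$ by $\sqrt{2+13\zeta}$. Then divide $X$ and $y$ by $\|X\|_F$, which depends only on the angles. With $\Delta$ equal to $\rho$ divided by that norm, all three conclusions hold with probability at least $0.95-4\exp(-n/2)$. This exceeds $0.9$ for large $n$. ∎

## Appendix D: Proof of Lemma 4

### A. A Gaussian Identity

For $x\in\mathbb R^j$ and a vector $h$ with $\|h\|_2<1$, let $\mathsf G(x,h)$ be the law of a matrix with $j$ independent Gaussian rows, of means $x_ih$ and covariance $I-hh^T$.

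Take the densities of $\mathsf G(x,h)$ and $\mathsf G(x',h')$ with respect to the standard Gaussian law. With $\gamma=\langle h,h'\rangle$, their inner product is
$$\mathsf M=(1-\gamma^2)^{-j/2}\exp\frac{2\gamma\langle x,x'\rangle-\gamma^2(\|x\|_2^2+\|x'\|_2^2)}{2(1-\gamma^2)}.\tag{13}$$

It suffices to check this for $j=1$. Let $g,g_1,g_2$ be independent standard Gaussians, and put
$$Y=\langle g,h\rangle+\sqrt{1-\|h\|_2^2}\,g_1,\qquad Y'=\langle g,h'\rangle+\sqrt{1-\|h'\|_2^2}\,g_2.$$
Then $\mathsf G(x,h)$ is the law of $g$ given $Y=x$. By Bayes' rule, the inner product is the joint density of $(Y,Y')$ at $(x,x')$ divided by the product of its marginals. This is (13).

Since $\|x\|_2^2+\|x'\|_2^2\ge2|\langle x,x'\rangle|$, we also have
$$\mathsf M\le(1-\gamma^2)^{-j/2}\exp|\gamma\langle x,x'\rangle|.\tag{14}$$

### B. Conditional Laws

We may fix the random seed of the algorithm. By Gram–Schmidt, we may assume that it makes exactly $T$ calls, that its forward queries $z_i$ are orthonormal, and that its adjoint queries $u_i$ are orthonormal.

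Let $R_t$ and $L_t$ project onto the orthogonal complements of the forward and adjoint queries, respectively, among the first $t$ calls. The new information in call $t+1$ is $f_{t+1}=L_tBz_{t+1}$ or $R_tB^Tu_{t+1}$. We call this the answer.

Fix $\xi$ and put $h=\sqrt{1-\varepsilon^2}\,q(\xi)$, so that $B\sim\mathsf G(b,h)$. Define
$$s_t^2=1-\|(I-R_t)h\|_2^2,\qquad v_t=\sum_{\substack{i\le t\\ \text{forward}}}\langle z_i,h\rangle f_i,\qquad h_t=\frac{R_th}{s_t},\qquad b_t=\frac{L_t(b-v_t)}{s_t}.$$
Note that $1-\|h_t\|_2^2=\varepsilon^2/s_t^2\ge\varepsilon^2$.

Given the first $t$ answers, the unseen block $L_tBR_t$ has law $\mathsf G(b_t,h_t)$ on the ranges of $L_t$ and $R_t$. This follows by induction.

- An adjoint query $u$ has an answer of law $\mathsf G(\langle u,b_t\rangle,h_t)$, independent of the remaining rows.
- A forward query $z$ has an answer $f$ of law $\mathsf G(b_t,\nu)$, where $\nu=\langle z,h_t\rangle$. Gaussian regression shows that the remaining block has parameters $(b_t-\nu f)/\sqrt{1-\nu^2}$ and $(h_t-\nu z)/\sqrt{1-\nu^2}$. These are $b_{t+1}$ and $h_{t+1}$.

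Let $\mathbb E_0$ denote expectation when $B$ is standard Gaussian. Let $\Lambda_t(\xi)$ be the likelihood ratio of the first $t$ answers with respect to that law. It is the product of the conditional densities just described.

### C. Comparing Two Hidden Vectors

Put $\eta=10^{-6}/K$. Let $\mathcal E_t(\xi)$ be the event that
$$\|(I-R_t)q(\xi)\|_2\le\eta^2,\qquad\|(I-L_t)J\xi\|_2\le\eta,\qquad\|v_i\|_2\le\eta\sqrt m\ \text{ for all }i<t.\tag{15}$$
These events decrease in $t$, and $\mathcal E_0$ is certain. For fixed $\xi$, the event $\mathcal E_t$ is determined by the first $t-1$ answers. Put $W_t(\xi)=\Lambda_t(\xi)\mathbf 1_{\mathcal E_t(\xi)}$.

We claim that, for all $\xi,\xi'$ and with $c=\langle\xi,\xi'\rangle$,
$$\mathbb E_0\big[W_t(\xi)W_t(\xi')\big]\le\varepsilon^{-T}\exp\big(18m\eta^2c^2+22m\eta^5\big).\tag{16}$$
Let $\mathsf M_i$ be the inner product (13) of the two conditional densities of answer $i$. Under $\mathbb E_0$, the process $\Lambda_t(\xi)\Lambda_t(\xi')/\prod_{i\le t}\mathsf M_i$ is a nonnegative martingale of mean one. It therefore suffices to bound $\prod_{i\le t}\mathsf M_i$ on $\mathcal E_t(\xi)\cap\mathcal E_t(\xi')$. On this event $s_i^2,s_i'^2\ge1/2$ for $i\le t$, where primes refer to $\xi'$.

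*Forward calls.* Here $\gamma_i=\langle z_i,h_{i-1}\rangle\langle z_i,h'_{i-1}\rangle$. By (15) and Cauchy–Schwarz, $\sum_i|\gamma_i|\le2\eta^4$. For $i<t$ we have $\|s_ib_i-b\|_2\le2\eta\sqrt m$, so
$$|\langle b_i,b_i'\rangle|\le2m(|c|+5\eta).$$
By (14), these calls contribute at most
$$4m\eta^8+4m\eta^4(|c|+5\eta)$$
to $\sum_i\log\mathsf M_i$.

*Adjoint calls.* Here $\gamma_i=\langle h_{i-1},h'_{i-1}\rangle$. Thus $|\gamma_i|\le2(c^2+\eta^4)$ and $1-\gamma_i^2\ge\varepsilon^2$. Every forward answer obtained after call $i$ is orthogonal to $u_i$, so
$$s_{i-1}\langle u_i,b_{i-1}\rangle=\langle u_i,b-v_{t-1}\rangle.$$
Since the $u_i$ are orthonormal, (15) gives $\sum_i\langle u_i,b_{i-1}\rangle^2\le8m\eta^2$. The same holds for $\xi'$. By (14), these calls contribute at most
$$T\log(1/\varepsilon)+16m\eta^2(c^2+\eta^4).$$

Adding the two contributions and using $4\eta^4|c|\le2\eta^2c^2+2\eta^6$ proves (16).

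### D. The Next Query Has Small Overlap

Put $\psi_1(\xi)=J\xi$ and $\psi_2(\xi)=q(\xi)$, so that $\langle\psi_j(\xi),\psi_j(\xi')\rangle=c^j$. For large $d$, choose an even integer
$$\ell\in[\eta^4d/8000,\ \eta^4d/4000].$$
Let $a$ be any unit vector determined by the first $t$ answers. Under the joint law of $\xi$ and $B$, Cauchy–Schwarz gives
$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E_t}\langle a,\psi_j\rangle^\ell\big]&=\mathbb E_0\Big\langle a^{\otimes\ell},\ \mathbb E_\xi\big[W_t(\xi)\psi_j(\xi)^{\otimes\ell}\big]\Big\rangle\\&\le\Big(\mathbb E_{\xi,\xi'}\big[c^{j\ell}\,\mathbb E_0W_t(\xi)W_t(\xi')\big]\Big)^{1/2},\end{aligned}$$
where $\xi,\xi'$ are independent.

Our choice of $\eta$ gives $18m\eta^2\le d/8$ and $11m\eta^5\le\ell/2$. For $j\le2$, maximizing over $c$ gives
$$c^{j\ell}\exp(-dc^2/8)\le(3\ell/d)^{j\ell/2}.$$
Moreover $\mathbb E\exp(dc^2/4)\le\sqrt2$, because $\sqrt d\,c$ is a normalized Rademacher sum. Inserting (16), we obtain
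$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\langle a,\psi_j\rangle^\ell\big]\le2\varepsilon^{-T/2}\exp(\ell/2)\,(3\ell/d)^{j\ell/4}.$$
Since $2(3/4000)^{1/4}<\exp(-1)$, Markov's inequality yields
$$\mathbb P\big(\mathcal E_t,\ |\langle a,\psi_j\rangle|>\eta^j/2\big)\le2\varepsilon^{-T/2}\exp(-\ell/2).$$

Now let $\mathcal S$ be a subspace of dimension at most $T+1$, determined by the first $t$ answers. Its unit sphere has a $1/2$-net of at most $5^{T+1}$ points. If $c_2$ is small enough in terms of $K$, then $T\log(5/\sqrt\varepsilon)\le\ell/4$. A union bound gives
$$\mathbb P\big(\mathcal E_t,\ \|P_{\mathcal S}\psi_j\|_2>\eta^j\big)\le10\exp(-\ell/4).\tag{17}$$

### E. Completing the Induction

The query spans at time $t+1$ are determined by the first $t$ answers. Hence (17) bounds the probability that $\mathcal E_t$ holds and one of the first two conditions of $\mathcal E_{t+1}$ fails.

For the third condition, fix $\xi$ and consider
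$$\bar v_t=\sum_{\substack{i\le t\\ \text{forward}}}\mathbf 1_{\mathcal E_i}\langle z_i,h\rangle f_i,$$
which equals $v_t$ on $\mathcal E_t$. Its coefficients are predictable, and their squares sum to at most $\eta^4$.

The answer $f_i$ has conditional mean $\langle z_i,h\rangle b_{i-1}/s_{i-1}$ and conditional covariance at most $I$. On $\mathcal E_i$ we have $\|b_{i-1}\|_2/s_{i-1}\le2\sqrt m$. So the predictable part of $\bar v_t$ has norm at most $2\eta^4\sqrt m\le\eta\sqrt m/2$, and its martingale part has second moment at most $m\eta^4$. Doob's inequality gives
$$\mathbb P\Big(\max_t\|\bar v_t\|_2>\eta\sqrt m\Big)\le4\eta^2.$$

Finally, apply (17) at time $T$ to the lines spanned by $J\hat x$ and $\hat q$. Outside an event of probability at most
$$20(T+1)\exp(-\ell/4)+4\eta^2,$$
the event $\mathcal E_T$ holds and both output overlaps are at most $\eta$. For large $d$, this probability is below $0.05$. ∎

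## Appendix E: Proof of Proposition 1

We work before the final normalization of Appendix C. Define $\mathcal A_0$ by replacing $B$ with $G$. By (9), every $Z$ of rank at most $r$ satisfies
$$\|y-\mathcal A_0(Z)\|_2^2\ge\frac{(\operatorname{tr}N-\rho^2)^2}k+\frac{(\operatorname{tr}N)^2}{2r}\ge\frac{\rho^4}{k+2r}.$$
This proves the first claim.

The entries of the operator are affine in $B$. For the second claim, it therefore suffices to show that the Hermite components of degrees $1,\dots,\ell$ of the density of $B$ have total squared norm $o(1)$, for some $\ell$ proportional to $d$.

The Ornstein–Uhlenbeck operator with correlation $z$ maps the density of $\mathsf G(b,h)$ to that of $\mathsf G(b,zh)$. Hence the squared norm in question equals $\mathbb E_{\xi,\xi'}\sum_{i=1}^\ell a_i$. Here $\sum_ia_iz^i=\mathsf M(z)$ is the expression (13) with
$$j=m,\qquad x=b,\qquad x'=b',\qquad\gamma=z(1-\varepsilon^2)c^2.$$
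For complex $z$ with $|\gamma|\le1/2$, we have $|\log\mathsf M(z)|\le2m(|\gamma||c|+|\gamma|^2)$. Let $m\le Kd$ and put $c_*=1/(64K)$.

If $|c|\le c_*$, Cauchy's estimate on $|z|=2$ gives
$$\sum_{i\ge1}|a_i|\le\exp(8m|c|^3)-1\le8m|c|^3\exp(dc^2/8).$$
By Cauchy–Schwarz, the expectation of the right side is $O(md^{-3/2})=o(1)$.

If $|c|>c_*$, Cauchy's estimate on $|z|=\ell/m\le1/2$ gives
$$\sum_{i\le\ell}|a_i|\le2(m/\ell)^\ell\exp(4\ell).$$
This case has probability at most $2\exp(-dc_*^2/2)$. Its contribution is $o(1)$ when $\ell/d$ is a sufficiently small constant. ∎
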